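# Sharp scaling laws for angle-based and heterogeneous port-Hamiltonian formations on large triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the speed and accuracy of a port-Hamiltonian (pH) formation depend on the number $N$ of agents. The agents are the vertices of a shape-regular triangulation of a dilated convex polytope, the basic constraints have bounded range, and gains, masses and damping are bounded above and below. In the plane, displacement, distance and bearing constraints give a local convergence rate of order $1/N$. Angle constraints give only $1/N^2$, and their $k$th positive stiffness eigenvalue has order $\min\{k^4/N^2,\,k/N\}$. In dimension $d\ge3$ exactly $d$ modes are anomalously slow. For planar angle-based formations we then find, up to constant factors, the best rate and the least sensitivity to sensor offsets attainable with a given number of further constraints or leaders. Restoring the rate $1/N$ takes order $N$ short-range constraints, whereas order $N^{1/4}$ leaders or long-range constraints are necessary and sufficient. Neither evenly spaced leaders nor leaders on the perimeter attain this number. Lower bounds are also proved for the nonlinear closed loop and for arbitrary position estimators.

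## 1 INTRODUCTION

Formation control steers a group of agents to a shape specified by displacements, distances, bearings or angles. Li, Sun, van der Schaft and Scherpen [1] treat all four kinds of constraints, and their mixtures, as virtual springs and dampers in one pH system. They derive local convergence from infinitesimal rigidity, and they name scalability as a main reason for the approach. Angles are especially attractive, because a camera can measure them without range information or a compass.

The theory of angle constraints has concentrated on which sets of constraints are rigid [2–5], also under heterogeneous sensing [6], and on controllers for which two leaders suffice, such as [7]. Rigidity says that a matrix has the correct rank. It does not say whether a large formation converges in reasonable time or tolerates small sensor errors, nor how many constraints of other kinds should be added. For displacement constraints these questions concern the graph Laplacian, for which scaling laws [8, 9] and leader selection [10] are well developed.

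The objective of this paper is to answer them for angles and for angles mixed with other constraints. The mechanism is that a conformal map changes short-range angles very little. This observation is not new. Error propagation in regular angular networks was studied in geodesy by Meissl [11], essentially the same quadratic form is used in mesh parameterization [12], and conformal soft modes are known in mechanical lattices [13, 14]. To our knowledge, the two-sided eigenvalue law and the optimal trade-offs below are new. The leader placement is modeled on sampling sets for Bergman spaces [15].

The planar results are as follows, up to constant factors and under Assumptions 1 and 2. The distortion is the mean square position error per unit variance of the sensor offsets, in the linearized system.

| Constraints | Rate | Distortion |
|---|---|---|
| Displacements, distances or bearings | $1/N$ | $\log N$ |
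| Angles | $1/N^2$ | $N$ |
| Angles and $m$ best-placed short-range constraints, $1\le m\le N$ | $m/N^2$ | $N/m+\log N$ |
| Angles and $m$ best-placed leaders, $2\le m\le N/2$ | $\min\{\frac{m^4}{N^2},\frac{m}{N\log(N/m)}\}$ | $N/m^3+\log(N/m)$ |

The first row follows from classical inequalities and serves as a benchmark. The main contributions are the following.

- We determine the order of every eigenvalue of an angle-based formation in every dimension (Theorem 1).
- We determine the optimal benefit of heterogeneous constraints and of leaders in the plane. In each case one explicit placement is order-optimal for both speed and accuracy (Theorems 2 and 3). With leaders, no stabilizing linear time-invariant controller has smaller distortion, even if it is centralized and not passive.
- We show that the planar obstruction survives in the nonlinear problem. In particular, with a fixed noise level and a fixed number of leaders, the worst-case error of every estimator based on one reading of the short-range angles is at least a fixed fraction of the diameter (Theorem 4).

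Section 2 contains the preliminaries and Section 3 the benchmark. Section 4 proves the main results. Examples are given in Section 5 and conclusions in Section 6.

## 2 PRELIMINARIES

### 2.1 Large formations in pH form

Consider $N$ agents with positions $q_i\in\mathbb R^d$, $d\ge2$, and target positions $x_i$. A constraint $h_c$ is a displacement $q_i-q_j$, a squared distance $|q_i-q_j|^2$, a bearing $s_{ij}=(q_i-q_j)/|q_i-q_j|$, or the cosine $s_{ij}^Ts_{ik}$ of an angle. In the frame moving with the desired velocity, the closed loop of [1], with gains $k_c$, is

$$
\dot q=M^{-1}p,\qquad \dot p=-\nabla H^f(q)-D(q)M^{-1}p,\qquad H^f=\tfrac12\sum_ck_c|h_c(q)-h_c(x)|^2. \tag{1}
$$

The Hamiltonian $H=\frac12p^TM^{-1}p+H^f$ satisfies $\dot H=-\dot q^TD\dot q$. A *leader* is an agent held at its target position in this frame.

**Assumption 1.** The set $\Omega=L\Omega_0$ is a dilate of a fixed $d$-dimensional convex polytope. The points $x_i$ are the vertices of a face-to-face triangulation of $\Omega$. Each simplex has diameter at most $1$ and contains a ball of radius $\kappa>0$.

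**Assumption 2.** The symmetric matrices $M$ and $D(q)$ have their eigenvalues in $[1/\gamma,\gamma]$.

**Definition 1.** Fix $r\ge1$. A constraint is *local* if the targets of its agents are within distance $r$ of each other and its gain lies in $[1/\gamma,\gamma]$. A *mesh* of a given kind is a set of distinct local constraints of that kind which includes all those whose agents lie in a common simplex.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on $\Omega_0,\kappa,r,\gamma$. Throughout, $L$ exceeds such a constant. Assumption 1 implies that $N\asymp L^d$, that targets are at least $2\kappa$ apart, and that a ball of radius $t\ge1$ meets $O(t^d)$ simplices.

### 2.2 Speed and accuracy

Let $R$ be the Jacobian of $(\sqrt{k_c}\,h_c)_c$ at $x$. With $u=q-x$, the linearization of (1) is

$$
M\ddot u+D\dot u+Ku=0,\qquad K=R^TR. \tag{2}
$$

Put $E(u)=u^TKu$. If there are leaders, their coordinates are set to zero and deleted. We write $\nu_1\le\nu_2\le\cdots$ for all eigenvalues of $K$, and $\lambda_1\le\lambda_2\le\cdots$ for the positive ones. The *rate* is the least value of $|\operatorname{Re}s|$ over the nonzero characteristic roots $s$ of (2). The *distortion* is

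$$
J=\frac1N\sum_k\frac1{\lambda_k}.
$$

**Lemma 1.** (a) The rate is $\asymp\min\{1,\lambda_1\}$.

(b) Suppose that the measurement $Ru$ is replaced by $Ru+\xi$, where the constant offset $\xi$ has mean zero and covariance $\sigma^2I$. The limit $u_\infty$ of the linearized pH loop satisfies $\frac1N\mathbb E\operatorname{dist}(u_\infty,\ker K)^2=\sigma^2J$.

(c) Let $K$ be positive definite. Every linear time-invariant controller that computes the forces from $Ru+\xi$ and $\dot u$, and makes the closed loop exponentially stable, has $\frac1N\mathbb E|u_\infty|^2\ge\sigma^2J$.

*Proof.* (a) A root $s\ne0$ with eigenvector $y$ satisfies $(y^*My)s^2+(y^*Dy)s+y^*Ky=0$. Hence $0<-\operatorname{Re}s\lesssim1$, and $-\operatorname{Re}s\asymp1$ if $s$ is not real. If $s$ is real and small, $D+sM$ has its spectrum in $[1/(2\gamma),\gamma]$. Then $Ky=|s|(D+sM)y$ and the min–max principle give $|s|\ge\lambda_1/\gamma$.

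Conversely, let $\lambda_1$ be small. The ordered eigenvalue of $K+sD+s^2M$ that equals $\lambda_1$ at $s=0$ is negative at $s=-4\gamma\lambda_1$. It therefore vanishes in between.

(b) Modulo $\ker K$ we have $u_\infty=-R^+\xi$, where $R^+$ is the pseudoinverse, and $\|R^+\|_F^2=NJ$.

(c) Write $u_\infty=-G\xi$. If $\xi=-Ru_0$, then rest at $u_0$ with zero controller state is an equilibrium. Thus $GR=I$. As in the Gauss–Markov theorem, $R^+$ has the least Frobenius norm among left inverses of $R$. $\square$

In all cases below $\lambda_1\lesssim1$, so the rate has the order of $\lambda_1$.

### 2.3 Piecewise affine fields

We identify $u\in\mathbb R^{Nd}$ with its piecewise affine interpolant on $\Omega$. The Euclidean norm is $|u|$, the $L^2(\Omega)$ norm is $\|u\|$, and the $L^2(Q)$ norm is $\|u\|_Q$. By shape regularity, $\|\nabla u\|\lesssim|u|\asymp\|u\|$. For a field $v$ on $\Omega$ put

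$$
\Pi v=(v(x_i))_i,\qquad \Phi(v)=\sum_i\sup_{B(x_i,r)\cap\Omega}|\nabla^2v|^2 .
$$

The *trivial motions* are the fields $Ay+b$ with $A\in\mathfrak g$. Here $\mathfrak g$ is $\{0\}$ for displacements, the skew matrices for distances, and $\mathbb RI$ for bearings. For angles it is the sum $\mathfrak c$ of the last two spaces.

**Lemma 2.** (a) Every set of local constraints satisfies $E(u)\lesssim\|\nabla u\|^2$. Every mesh satisfies $\|\operatorname{dist}(\nabla u,\mathfrak g)\|^2\lesssim E(u)$.

(b) For an angle mesh and a $C^2$ field $v$ with $\nabla v\in\mathfrak c$ everywhere, $E(\Pi v)+\|v-\Pi v\|^2\lesssim\Phi(v)$.

(c) For an angle mesh there is a linear map from vectors $u$ to smooth fields $v$ with $\Pi v=u$ and

$$
\|v-u\|^2+\|\nabla(v-u)\|^2+\|\nabla^2v\|^2\lesssim E(u).
$$

*Proof.* (a) A linearized local constraint is bounded by a constant times the differences $|u_i-u_j|$ between its agents. These are bounded by $r\sup|\nabla u|$ on the connecting segments. Summing gives the first claim.

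For the second, consider the linearized constraints inside one simplex, applied to $y\mapsto Ay$. They vanish exactly when $A\in\mathfrak g$:

- For displacements this is immediate.
- For distances, $e^TAe=0$ on all edges $e$ makes $A$ skew, by polarization.
- For bearings, every edge is an eigenvector, and the three edges of a triangle share their eigenvalue.
- For angles, the law of sines makes $e^TAe/|e|^2$ the same for all edges. Subtracting a multiple of $I$ reduces this to the distance case.

The admissible simplices form a compact family modulo translation, so the resulting lower bound is uniform.

(b) For each constraint or simplex, subtract the first-order Taylor polynomial of $v$ at one of its agents. This polynomial is a trivial motion, and the remainder is controlled by $\nabla^2v$.

(c) Let $a_T$ be the affine map that agrees with $u$ on a simplex $T$. Put $A_T=\nabla a_T$ and $\epsilon_T=\operatorname{dist}(A_T,\mathfrak c)$. If $T$ and $T'$ share a facet, then $a_T-a_{T'}$ vanishes on it, so $A_T-A_{T'}$ has rank at most one. The space $\mathfrak c$ contains no matrix of rank one. By compactness,

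$$
|A_T-A_{T'}|\lesssim\epsilon_T+\epsilon_{T'}.
$$

Two simplices at bounded distance are joined by a bounded chain of such neighbors, namely those met by a generic segment between them.

Take a smooth partition of unity $\varphi_i$ on $\Omega$, supported in the balls $B(x_i,2)$, with bounded first and second derivatives. Choose $T_i\ni x_i$ and put $v_0=\sum_i\varphi_ia_{T_i}$. On $T$ we have $v_0-u=\sum_i\varphi_i(a_{T_i}-a_T)$. Its $C^2(T)$ norm is at most a constant times the sum of $\epsilon_{T'}$ over simplices at bounded distance from $T$.

Now add $\sum_i(u_i-v_0(x_i))\beta(\,\cdot-x_i)$, where $\beta$ is a fixed bump supported in $B(0,\kappa)$ with $\beta(0)=1$. The result $v$ interpolates $u$ and obeys the same estimate. Square, sum over $T$, and use (a). $\square$

We record two further tools. For an integer $k\ge1$, a cubic grid cuts $\Omega$ into $O(k)$ convex pieces of diameter $\lesssim Lk^{-1/d}$. The Poincaré inequality for convex sets gives

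$$
\|w\|\lesssim Lk^{-1/d}\|\nabla w\|\quad\text{if $w$ has mean zero on every piece.} \tag{3}
$$

Moreover, every set of local constraints satisfies

$$
\nu_k\lesssim(k/N)^{2/d}. \tag{4}
$$

To see this, apply Lemma 2(a) to the span of $k$ interpolated tent functions of radius $\asymp Lk^{-1/d}$ with disjoint supports. If that radius is below a constant, use $E(u)\lesssim|u|^2$ instead.

## 3 DISPLACEMENT-, DISTANCE- AND BEARING-BASED FORMATIONS

For $u\in H^1(\Omega;\mathbb R^d)$ we use the inequality

$$
\min_{P\in\mathcal P}\|\nabla(u-P)\|\lesssim\|\operatorname{dist}(\nabla u,\mathfrak g)\|, \tag{5}
$$

where $\mathcal P$ is the space of fields with $\nabla P\in\mathfrak g$ everywhere. It is invariant under dilation of $\Omega$.

For displacements (5) is trivial, and for distances it is Korn's inequality [16, Ch. 11]. For bearings write $\partial_ju_i=\theta\delta_{ij}+G_{ij}$ with $G$ trace-free. Then $\partial_j\theta=\partial_iG_{ij}-\partial_jG_{ii}$ for $i\ne j$, and Nečas's inequality $\|\theta-\bar\theta\|\lesssim\|\nabla\theta\|_{H^{-1}}$, with $\bar\theta$ the mean, gives (5); see [17]. In these three cases $\mathcal P$ consists of the trivial motions.

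For angles and $d\ge3$, (5) is the trace-free Korn inequality on a Lipschitz domain [18]. Then $\mathcal P$ is spanned by the trivial motions and the $d$-dimensional family $2(c^Ty)y-|y|^2c$, $c\in\mathbb R^d$.

**Proposition 1.** Under Assumption 1, the kernel of a displacement, distance or bearing mesh consists of the trivial motions, and $\lambda_k\asymp(k/N)^{2/d}$ for every $k$. Hence $J\asymp\log N$ for $d=2$ and $J\asymp1$ for $d\ge3$.

*Proof.* Impose the $\dim\mathcal P$ conditions that $u$ has mean zero and that $\nabla u$ is $L^2$-orthogonal to $\nabla\mathcal P$. By Lemma 2(a) and (5),

$$
E(u)\gtrsim\|\nabla u\|^2\gtrsim L^{-2}|u|^2.
$$

With the $O(k)$ further conditions in (3), the factor $L^{-2}$ improves to $k^{2/d}L^{-2}$. The min–max principle yields

$$
\nu_j\gtrsim(j/N)^{2/d}\qquad(j>\dim\mathcal P). \tag{6}
$$

Together with (4), this proves the claim. $\square$

## 4 ANGLE-BASED AND HETEROGENEOUS FORMATIONS

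### 4.1 Angle-based formations

In Lemmas 3–5 we take $d=2$ and identify $\mathbb R^2$ with $\mathbb C$. Then $\operatorname{dist}(\nabla v,\mathfrak c)\asymp|\bar\partial v|$. The first lemma splits a perturbation into a holomorphic part, whose second derivative is controlled, and a remainder whose gradient is controlled.

**Lemma 3.** For a planar angle mesh, the field of Lemma 2(c) can be written as $v=f+w$, linearly in $u$, with $f$ holomorphic in the interior of $\Omega$ and

$$
\|f''\|^2+\|\nabla w\|^2+\|\nabla^2w\|^2+\|\nabla(u-f)\|^2\lesssim E(u).
$$

*Proof.* By Lemma 2, $g=\bar\partial v$ satisfies $\|g\|^2+\|\nabla g\|^2\lesssim E(u)$. Rescale a fixed extension operator for $\Omega_0$ that is bounded on both $L^2$ and $H^1$. This extends $g$ to a compactly supported function on $\mathbb C$ with the same bound.

Let $w=g*(\pi z)^{-1}$. Then $\bar\partial w=g$, and $\partial w$ is the Beurling transform of $g$. That transform is an $L^2$ isometry and commutes with derivatives [19, Ch. 4]. This bounds $\nabla w$ and $\nabla^2w$. Put $f=v-w$. $\square$

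We next construct a cover of $\Omega$ that becomes finer towards the boundary. Let $\delta(z)=\operatorname{dist}(z,\partial\Omega)$. For $0<a\le b\le L$ and $0<\eta\le1/8$ define

$$
s(z)=\min\{b,\max\{a,\eta\delta(z)\}\}. \tag{7}
$$

Choose a maximal family of points $y\in\Omega$ for which the discs $B(y,s(y)/4)$ are disjoint. The *cells* are $Q=B(y,s(y))\cap\Omega$, and $2Q$ denotes $B(y,2s(y))\cap\Omega$.

Since $s$ is $\eta$-Lipschitz, the cells cover $\Omega$, the sets $2Q$ have bounded overlap, and $s\asymp s(y)$ on $2Q$. By convexity, each cell contains a disc of radius $\gtrsim s(y)$. None of these constants depends on $\eta$. The set $\{\delta\le t\}$ has area $O(Lt)$, so

$$
\#\{\text{cells}\}\lesssim\int_\Omega s^{-2}\lesssim\frac{L^2}{b^2}+\frac{L}{\eta a}. \tag{8}
$$

Let $t$ be a real $1$-Lipschitz function vanishing on $\partial\Omega$, and let $v\in H^1(\Omega)$. Integration by parts gives $\|\partial(tv)\|=\|\bar\partial(tv)\|$, and therefore

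$$
\|t\,\partial v\|\le\|t\,\bar\partial v\|+\|v\|. \tag{9}
$$

**Lemma 4.** For every integer $k\ge1$ there are $O(k)$ linear conditions under which every holomorphic $f\in H^1(\Omega)$ satisfies $\|f\|\lesssim(L/k)\|f'\|$.

*Proof.* Take $a=L/k$ and $b=L$, and require $f$ to have mean zero on each cell. The Poincaré inequality and (9) with $t=\delta$ give

$$
\|f\|^2\le C\big(a^2\|f'\|^2+\eta^2\|\delta f'\|^2\big)\le Ca^2\|f'\|^2+C\eta^2\|f\|^2 .
$$

Fix $\eta$ with $C\eta^2\le1/2$ and apply (8). $\square$

**Lemma 5.** There is a constant $c_0>0$ such that for $1\le k\le c_0L$ some complex $k$-dimensional space $V_k$ of entire functions satisfies

$$
|\Pi f|\asymp\|f\|,\qquad \Phi(f)+\sup_\Omega|f'|^2\lesssim\frac{k^4}{N^2}\|f\|^2\qquad(f\in V_k).
$$

*Proof.* Choose coordinates in which $\Omega$ lies in the upper half-plane and contains a square $[0,\ell]^2$ with $\ell\asymp L$. Put $\omega=2\pi/\ell$, and let $V_k$ consist of the sums $f=\sum_{j=1}^kc_je^{\mathrm ij\omega z}$. The set $\Omega$ extends over $O(1)$ periods, so orthogonality on horizontal lines gives

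$$
\|f\|^2\asymp L^2\sum_j|c_j|^2/j .
$$

By the mean value inequality, $\Phi(f)$ is at most a constant times the integral of $|f''|^2$ over the $(r+1)$-neighborhood of $\Omega$. Since $k\omega\lesssim1$, the same orthogonality bounds this integral by $O((k/L)^4\|f\|^2)$. By Cauchy–Schwarz,

$$
\sup_\Omega|f'|\le\omega\sum_jj|c_j|\lesssim(k/L)^2\|f\|.
$$

Finally, Lemma 2(b) gives $\|f-\Pi f\|\le\frac12\|f\|$ if $c_0$ is small. $\square$

We can now determine the whole spectrum.

**Theorem 1.** Under Assumption 1, the kernel of an angle mesh consists of the trivial motions. If $d=2$, then

$$
\lambda_k\asymp\min\Big\{\frac{k^4}{N^2},\frac kN\Big\}\quad(1\le k\le2N-4),\qquad J\asymp N.
$$

If $d\ge3$, then $\lambda_k\asymp N^{-4/d}$ for $k\le d$, and $\lambda_k\asymp(k/N)^{2/d}$ for $k>d$.

*Proof.* Take $v$ from Lemma 2(c), and let $A$ be the orthogonal projection onto $\mathfrak c$ of the mean of $\nabla v$. The Poincaré inequality and Lemma 2 give $\|\nabla v-A\|\lesssim L\sqrt{E(u)}$. A second application gives a trivial motion $P$ with

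$$
\|v-P\|+L\|\nabla(v-P)\|+L^2\|\nabla^2v\|\lesssim L^2\sqrt{E(u)}. \tag{10}
$$

This identifies the kernel and proves $\lambda_1\gtrsim L^{-4}$ in every dimension.

Let $d\ge3$. The space $\mathcal P$ in (5) has dimension $\dim\ker K+d$. Hence (4) and (6), whose proof applies unchanged, settle the case $k>d$. The fields in $\mathcal P$ are polynomials of degree at most two, so scaling gives $\Phi(P)\lesssim L^{-4}\|P\|^2$. By Lemma 2(b), $|\Pi P|\asymp\|P\|$ and $E(\Pi P)\lesssim L^{-4}|\Pi P|^2$. Thus $\lambda_d\lesssim L^{-4}$.

Let $d=2$, so that $\lambda_k=\nu_{k+4}$. Testing on $\Pi V_{k+2}$ gives $\lambda_k\lesssim k^4/N^2$ when $k+2\le c_0L$. For larger $k$ this bound follows from $\lambda_k\lesssim1$. The bound $\lambda_k\lesssim k/N$ follows from (4).

For the reverse inequality, take $f$ from Lemma 3. Impose the conditions of Lemma 4 on both $f$ and $f'$, and those of (3) on $u-f$. These are $O(k)$ linear conditions on $u$, and they imply

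$$
|u|^2\lesssim\|f\|^2+\|u-f\|^2\lesssim\Big(\frac{L^4}{k^4}+\frac{L^2}k\Big)E(u).
$$

The min–max principle proves the lower bound for all indices above a constant. The remaining indices are covered by $\lambda_1\gtrsim L^{-4}$. Summing reciprocals gives $J\asymp N$. $\square$

**Remark 1.** Deleting constraints cannot increase any $\nu_j$. The upper bounds of Theorem 1 therefore hold for every infinitesimally rigid set of local angles on these agents, including minimally rigid sets.

### 4.2 Short-range heterogeneous constraints

The first way to repair an angle-based formation is to add other constraints between nearby agents.

**Theorem 2.** Under Assumption 1, let $d=2$ and $1\le m\le N$. If at most $m$ local constraints of any kinds are added to an angle mesh, then

$$
\lambda_1\lesssim\frac m{N^2},\qquad J\gtrsim\frac Nm+\log N.
$$

Both orders are attained simultaneously by at most $m$ local distance constraints, and also by at most $m$ local bearing constraints.

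*Proof.* Let $E'\ge E$ be the new quadratic form. Its kernel has dimension at most four. The complex polynomials $f$ of degree at most two form a real space of dimension six. On this space $|\Pi f|^2\asymp N\sup_\Omega|f|^2$, while

$$
E'(\Pi f)\lesssim N\sup_\Omega|f''|^2+m\sup_\Omega|f'|^2\lesssim\frac mN\sup_\Omega|f|^2.
$$

Hence $\lambda_1\lesssim m/N^2$, which gives $J\gtrsim N/m$. The bound $J\gtrsim\log N$ follows from (4).

For attainment, use (7) with $a=b=C\sqrt{N/m}$, where the constant $C$ is large enough that there are at most $m$ cells. If this value exceeds $L$, then $m$ is bounded, and we use the single cell $\Omega$ with $b=L$. Each cell $Q$ contains a disc of radius $\asymp b$, which we may take to be at least $2$. Choose a triangle $T$ containing its center, and put a distance constraint on one edge $ij$ of $T$. This adds a term $\asymp|\operatorname{Re}\zeta_Q|^2$ to the form, where $\zeta_Q=(u_i-u_j)/(x_i-x_j)$.

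Take $f$ from Lemma 3, and let $\alpha_Q$ be the mean of $f'$ on $Q$. The Poincaré and mean value inequalities give

$$
\|f'-\alpha_Q\|_Q\lesssim b\|f''\|_Q,\qquad \sup_T|f'-\alpha_Q|\lesssim\|f''\|_Q.
$$

Since $u$ is affine on $T$, it follows that $|\zeta_Q-\alpha_Q|\lesssim\|f''\|_Q+\|\nabla(u-f)\|_T$. Summing over the cells gives $\|\operatorname{Re}f'\|^2\lesssim b^2E'(u)$. The symmetric gradient of $f$ is $(\operatorname{Re}f')I$, so Korn's inequality yields

$$
\|f'-\mathrm i\theta\|^2\lesssim\frac NmE'(u),
$$

where $\theta$ is the mean of $\operatorname{Im}f'$.

By the Poincaré inequality, the squared distance from $u$ to the infinitesimal rigid motions is $\lesssim(N^2/m)E'(u)$. These motions lie in the kernel of $E'$, so $\lambda_1\gtrsim m/N^2$. Imposing $\theta=0$, Lemma 4 on $f$, and (3) on $u-f$ gives, as before,

$$
\lambda_k\gtrsim\min\{mk^2/N^2,\ k/N\}.
$$

Thus $J\lesssim N/m+\log N$. A bearing constraint controls $\operatorname{Im}\zeta_Q$ instead, and the same proof applies with Korn's inequality for $\mathrm if$. $\square$

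### 4.3 Leaders and long-range constraints

By Theorem 2, short-range constraints restore the rate $1/N$ only when their number is of order $N$. Leaders are far more effective. For $2\le m\le N/2$ put

$$
\Lambda(m)=\min\Big\{\frac{m^4}{N^2},\ \frac m{N\log(N/m)}\Big\}.
$$

**Lemma 6.** For a planar angle mesh and $2\le m\le N/2$, there is a set $S$ of $m$ agents such that every $u$ satisfies

$$
|u|^2\lesssim\frac{E(u)}{\Lambda(m)}+\frac Nm\sum_{i\in S}|u_i|^2. \tag{11}
$$

*Proof.* It suffices to find at most $m$ such agents. For an integer $1\le k\le m$, use (7) with

$$
a=\max\{a_0,L/k\},\qquad b=\max\{a_0,L/\sqrt k\}.
$$

Every point of $\Omega$ is within distance $1$ of an agent. If the constant $a_0\ge2$ is large, every cell of radius $s$ therefore contains three agents spanning a triangle of area $\gtrsim s^2$. Let $S$ consist of these triples. Write $v=f+w$ as in Lemma 3.

*Boundary cells.* Suppose that the center $y$ of $Q$ has $\eta\delta(y)<a$, so that the radius is $a$. The Bramble–Hilbert estimate [16, Ch. 4] gives an affine map within $O(a\|\nabla^2v\|_Q)$ of $v$, uniformly on $Q$. An affine map is controlled on $Q$ by its values at the chosen triple. Hence

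$$
\|v\|_Q^2\lesssim a^4\|\nabla^2v\|_Q^2+a^2\sum_{i\in S,\ x_i\in Q}|u_i|^2. \tag{12}
$$

*Interior cells.* Every other cell has radius $s=\min\{b,\eta\delta(y)\}$, and $2Q$ is a full disc. Let $x_i$ be one of its chosen agents. The mean value inequality for $f'$ gives

$$
\|f-f(x_i)\|_Q^2\lesssim s^2\|f'\|_{2Q}^2. \tag{13}
$$

For $w$ we have

$$
\|w-w(x_i)\|_Q^2\lesssim s^2\log s\,\big(\|\nabla w\|_{2Q}^2+\|\nabla^2w\|_{2Q}^2\big). \tag{14}
$$

Indeed, let $w_\rho$ be the mean of $w$ on the circle of radius $\rho$ about $x_i$. Sobolev embedding on the unit disc gives $|w(x_i)-w_1|\lesssim\|\nabla w\|_{2Q}+\|\nabla^2w\|_{2Q}$. Radial integration and Cauchy–Schwarz give $|w_s-w_1|^2\lesssim\log s\,\|\nabla w\|_{2Q}^2$. The Poincaré inequality gives $\|w-w_s\|_Q\lesssim s\|\nabla w\|_{2Q}$. These three bounds prove (14).

*Summation.* Put $t=\min\{b/\eta,\delta\}$, so that $s\asymp\eta t$ on $2Q$ for every interior cell. Since $f(x_i)+w(x_i)=u_i$, summing (12)–(14) gives

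$$
\|v\|^2\le C\Big((a^4+b^2\log b)E(u)+b^2\sum_{i\in S}|u_i|^2+\eta^2\|tf'\|^2\Big),
$$

with $C$ independent of $\eta$. We have $f'=\partial v-\partial w$ and $\bar\partial v=\bar\partial w$. Therefore (9) gives

$$
\eta^2\|tf'\|^2\le2\eta^2\|v\|^2+C'b^2E(u).
$$

Fix $\eta$ with $2C\eta^2\le1/2$ and absorb the term in $\|v\|^2$.

By (8), $|S|\le C_1k$ for a constant $C_1\ge1$. If $m\ge C_1$, take $k=\lfloor m/C_1\rfloor$. Then $b^2\lesssim N/m$ and $a^4+b^2\log b\lesssim1/\Lambda(m)$. Since $|u|^2\lesssim\|v\|^2+E(u)$, this proves (11).

If $2\le m<C_1$, take two agents at distance $\asymp L$. By (10) and Sobolev embedding, $\sup_\Omega|v-P|\lesssim L\sqrt{E(u)}$ for some $P=\alpha z+\beta$. The values of $P$ at the two agents control it on $\Omega$. Thus $|u|^2\lesssim N^2E(u)+N\sum_{i\in S}|u_i|^2$, which is (11). $\square$

A *reinforcement on a set $S$* makes any of the agents in $S$ leaders, and adds to $E$ any positive semidefinite quadratic form in $(u_i)_{i\in S}$. This covers any number of constraints among these agents, of any kinds, ranges and gains.

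**Theorem 3.** Under Assumption 1, let $d=2$ and $2\le m\le N/2$. Every reinforcement of an angle mesh on $m$ agents satisfies

$$
\lambda_1\lesssim\Lambda(m),\qquad J\gtrsim\frac N{m^3}+\log\frac Nm .
$$

Both orders are attained simultaneously by making the agents of Lemma 6 leaders. They are also attained without leaders, by joining one of those agents to the others with $m-1$ displacement constraints of unit gain.

*Proof.* Primes refer to the reinforced system, and unprimed eigenvalues to the angle mesh. The reinforced form has a kernel of dimension at most four, so $\lambda_1'\le\nu_5'$. It equals $E$ on the subspace $\{u|_S=0\}$, which has codimension $2m$. By interlacing,

$$
0<\nu_j'\le\lambda_{j+2m-4}\qquad(5\le j\le2N-2m).
$$

Theorem 1 now gives $\lambda_1'\lesssim m^4/N^2$ and

$$
J'\gtrsim\sum_{k=2m+1}^{2N-4}\Big(\frac N{k^4}+\frac1k\Big)\asymp\frac N{m^3}+\log\frac Nm.
$$

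It remains to bound $\lambda_1'$ by the second term of $\Lambda(m)$. Put $\rho=\epsilon\sqrt{N/m}$ for a small constant $\epsilon$. If $\rho<2$, then $m\asymp N$, and $E(u)\lesssim|u|^2$ suffices. If $m<\log(N/m)$, the bound already proved suffices. Otherwise let

$$
\phi(z)=\min\Big\{1,\frac{\log_+\operatorname{dist}(z,S)}{\log\rho}\Big\}.
$$

Test with $u=\Pi(\phi P)$, where $P$ ranges over the six-dimensional space of real affine fields. These vectors vanish on $S$. Only $O(\epsilon^2N)$ agents have $\phi<1$, so $|u|^2\gtrsim N\sup_\Omega|P|^2$ if $\epsilon$ is small. Summing the squared Lipschitz constants of $\phi P$ over the triangles gives

$$
E(u)\lesssim\Big(1+\frac m{\log\rho}\Big)\sup_\Omega|P|^2\lesssim\frac m{\log(N/m)}\sup_\Omega|P|^2.
$$

This is the required bound.

For attainment with leaders, (11) gives $\lambda_1'\gtrsim\Lambda(m)$. With displacement constraints from an agent $i_0$, apply (11) to $u-u_{i_0}$ and use $N/m\lesssim1/\Lambda(m)$. This gives the same bound, with the translations as kernel. In both cases $\nu_j'\ge\nu_j$, so

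$$
NJ'\le\frac{m+4}{\lambda_1'}+\sum_{k>m}\frac1{\lambda_k}\lesssim\frac{N^2}{m^3}+N\log\frac Nm.\qquad\square
$$

Thus order $N^{1/4}$ leaders are necessary and sufficient for the benchmark rate $1/N$. Order $(N/\log N)^{1/3}$ leaders are necessary and sufficient for the benchmark distortion $\log N$. The same counts hold for constraints of unrestricted range, since each involves at most three agents.

**Remark 2.** For $d\ge3$, a set of $3^d$ leaders already gives $J\lesssim1$. By (5) and the Sobolev–Poincaré inequality, $\|u-P\|_{L^{2d/(d-2)}}\lesssim\sqrt{E(u)}$ for some $P\in\mathcal P$. As $u-P$ is quadratic on each simplex, its supremum obeys the same bound. Leaders within distance $1$ of the points of a $3\times\cdots\times3$ grid of spacing $\asymp L$ then force $\sup_\Omega|P|\lesssim\sqrt{E(u)}$. Hence $|u_i|^2\lesssim E(u)$ for all $i$, and the diagonal of $K^{-1}$ is bounded.

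### 4.4 The nonlinear problem

Let $S$ be a set of leaders. Denote by $\mathcal Q$ the set of configurations $q$ that agree with $x$ on $S$ and satisfy

$$
|(q_i-q_j)-(x_i-x_j)|\le\tfrac12|x_i-x_j|\quad\text{for all } i,j.
$$

**Theorem 4.** Under Assumptions 1 and 2, consider a planar angle mesh with any $m$ leaders, where $1\le m\le c_0L/3$.

(a) There is $q(0)\in\mathcal Q$ with root mean square error $\asymp L/m^2$ such that the solution of (1) with $p(0)=0$ satisfies $|q(t)-x|\ge\frac12|q(0)-x|$ for all $t\le cN^2/m^4$ in its interval of existence. Here $c>0$ is a constant.

(b) Suppose that each $h_c(q)$ is observed once, with independent Gaussian noise of variance $\sigma^2$. Every estimator $\hat q$ satisfies

$$
\sup_{q\in\mathcal Q}\frac1N\,\mathbb E|\hat q-q|^2\gtrsim\min\Big\{\sigma^2,\frac1m\Big\}\frac N{m^3}.
$$

*Proof.* The functions in $V_{3m}$ that vanish at the leaders form a real space $V$ of dimension at least $4m$. Let $f\in V$ and $|\Pi f|\le c_1N/m^2$, where $c_1$ is a small constant. By Lemma 5, $\sup_\Omega|f'|\le1/2$. Put $q=x+\Pi f$. Then

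$$
q_j-q_i=(x_j-x_i)(1+f_{ij}),
$$

where $f_{ij}$ is the mean of $f'$ on the segment from $x_i$ to $x_j$. Hence $q\in\mathcal Q$.

The angle at $i$ between $j$ and $k$ changes by $\arg(1+f_{ij})-\arg(1+f_{ik})$. Its modulus is at most $2|f_{ij}-f_{ik}|$, which is $\lesssim\sup_{B(x_i,r)\cap\Omega}|f''|$ for a local angle. Therefore

$$
\sum_c|h_c(q)-h_c(x)|^2\lesssim\Phi(f)\lesssim\frac{m^4}{N^2}|q-x|^2. \tag{15}
$$

(a) Start at such a configuration with $|\Pi f|=c_1N/m^2$. Passivity and (15) give

$$
|q(t)-q(0)|^2\le t\int_0^t|\dot q|^2\le\gamma tH(0)\lesssim t\,\frac{m^4}{N^2}|q(0)-x|^2.
$$

This proves the claim for small $c$.

(b) Put $\rho^2=c_2\min\{\sigma^2,1/m\}N^2/m^3$ with $c_2\le c_1^2$. By volume comparison, the ball of radius $\rho$ in $\Pi V$ contains $2^{4m}$ points at mutual distance at least $\rho/2$. Choose $q-x$ uniformly among them.

By (15), the law of the data at each of these configurations has Kullback–Leibler divergence $O(c_2m)$ from the law at $x$. For small $c_2$, the mutual information between $q$ and the data is therefore at most $m\log2$. By Fano's inequality [20], any rule misidentifies $q$ with probability at least $1-(m+1)/(4m)\ge1/2$. Applying this to the candidate nearest to $\hat q$ gives $\mathbb E|\hat q-q|^2\ge\rho^2/32$. $\square$

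## 5 Examples

*(1) A hexagonal formation.* Take the unit triangular lattice in a regular hexagon of side $n$ centered at $0$, with all triangle angles at unit gain. The field $u=z^2$ is orthogonal to the trivial motions, by symmetry. It changes the angle opposite an edge $e$ at the rate $\pm\operatorname{Im}e$. Each of the $6n^2$ triangles thus contributes $\frac34\cdot\frac32=\frac98$ to $E(u)$. Also,

$$
|u|^2=6\sum_{k=1}^n\sum_{j=0}^{k-1}(k^2-kj+j^2)^2=6\sum_{k=1}^n\Big(\frac{7k^5}{10}+\frac{k^3}3-\frac k{30}\Big)\ge\frac7{10}n^6.
$$

Hence $\lambda_1\le\frac{135}{14}n^{-4}$. For $n=30$, that is, for $2791$ agents, this is below $1.2\times10^{-5}$.

*(2) Two natural leader placements.* In Lemma 6 the spacing of the leaders grows in proportion to the distance from the boundary, between two cutoffs. The two simpler placements are worse.

**Proposition 2.** Under Assumption 1, consider a planar angle mesh with $2\le m\le N/2$ leaders.

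(a) If all leaders lie on $\partial\Omega$, then $\lambda_1\lesssim m^3/N^2$.

(b) If their mutual distances are at least $c_3\sqrt{N/m}$, then $\lambda_1\lesssim(m^2/N^2)\log^4N$, with a constant that also depends on $c_3>0$.

*Proof.* (a) Here $m\lesssim L$, so $a=L/m\gtrsim1$. For each leader choose the outer unit normal $n_i$ of a supporting line at $x_i$. Put

$$
\beta_i(z)=\frac{z-x_i}{z-x_i-an_i},\qquad t_i(z)=\frac{a^2}{|z-x_i-an_i|^2},\qquad f=\prod_{i\in S}\beta_i.
$$

On $\Omega$, convexity gives $|\beta_i|^2\le1-t_i$. Also $|\beta_i'|=t_i/a$ and $|\beta_i''|\le2t_i/a^2$. With $t=\sum_it_i$, the product rule yields

$$
|f''|\le a^{-2}(2t+t^2)e^{1-t/2}\lesssim a^{-2}.
$$

Since $|f|\le1$, Cauchy's estimate also gives $|f''|\le2\delta^{-2}$. Together these bounds imply $\Phi(f)\lesssim L/a^3\asymp m^3/N$.

Where $\delta\gtrsim L$ we have $|1/\beta_i|\le1+O(1/m)$, so $|f|\gtrsim1$. Thus $|\Pi f|^2\gtrsim N$. Since $f$ vanishes at the leaders, Lemma 2(b) proves (a).

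(b) By the separation, some disc of radius $\ell\asymp\sqrt{N/m}$ about a boundary point $y$ contains no leader. The claim is trivial for bounded $\ell$, so let $\ell$ be large. Let $n$ be an outer unit normal at $y$, and put

$$
f(z)=\Big(\frac\ell{z-y-\ell n}\Big)^j,\qquad j=\lceil30\log\ell\rceil.
$$

Let $u$ equal $f$ at the agents in the disc and zero at the others. On $\Omega$ we have $|f''|\lesssim(j/\ell)^2|f|$, and $|f|$ changes by a bounded factor over distance $r$. In particular $|u|\gtrsim1$.

By Taylor expansion as in Lemma 2(b), constraints inside the disc contribute $\lesssim(j/\ell)^4|u|^2$ to $E(u)$. For $|z-y|\ge\ell/2$ we have $|f|^2\le(4/5)^j\le\ell^{-6}$. Constraints that cross the rim of the disc therefore contribute $O(\ell^{-4})$. Hence $\lambda_1\lesssim(j/\ell)^4$. $\square$

To reach the rate $1/N$, evenly spaced leaders must thus number at least of order $N^{1/2}/\log^2N$, and perimeter leaders at least of order $N^{1/3}$. The graded placement needs only order $N^{1/4}$.

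## 6 Conclusions

Displacement, distance, bearing and angle constraints fit into one pH framework, but they do not scale alike. On shape-regular triangulations of a dilated convex polygon, short-range angles lose a factor $N$ in convergence rate, because of holomorphic slow modes. For every number of short-range constraints or leaders in the stated ranges, we have determined up to constants how much of this loss can be recovered, and we have given placements that achieve it.

The bounds on speed concern the passive law (1) under Assumption 2. With leaders, the bounds on distortion hold for all exponentially stabilizing linear time-invariant controllers. The best speed of non-passive local controllers, and the corresponding laws for thin or nonconvex formations, are not determined here.
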